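# Eigenvalue optimization over trace polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klep, Magron and Volčič proved that a pure trace polynomial is nonnegative on an archimedean tracial semialgebraic set exactly when its positive shifts lie in the associated cyclic quadratic module. For trace polynomials with variables outside the trace they obtained a weaker certificate, and they left eigenvalue optimization open. We determine which trace polynomials the module certifies, for all archimedean constraints. For finitely many constraints, module membership is shown to be equivalent to robust positivity on II₁ factors if and only if the constraints satisfy a connectedness condition. This gives a Helton–McCullough Positivstellensatz for arbitrary objectives under several broad classes of generic constraints, and a semidefinite hierarchy converging to the minimal eigenvalue. Some restriction is necessary: for arbitrary constraints no computable sequence converges to the minimal eigenvalue, even if a fixed error in the constraints is allowed. The proofs use real algebra, homotopies of operator tuples, and Kazhdan projections.

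## 1. Introduction

This article concerns operator inequalities between trace polynomials, that is, polynomials in noncommuting variables and traces of their products. We ask when such an inequality has a sum of squares proof, and when the smallest eigenvalue of a trace polynomial can be approximated by semidefinite programming.

For commutative polynomials, the answers are Putinar's Positivstellensatz [Put93] and Lasserre's hierarchy [Las01]. Their counterparts for noncommutative polynomials are the Helton–McCullough theorem [HM04] and the hierarchy of [PNA10]. In both settings, $a$ is positive on the solution set of an archimedean system if and only if $a+\varepsilon$ is in the quadratic module for all $\varepsilon>0$. Each single membership proves the bound $a\succeq-\varepsilon$.

Klep, Magron and Volčič [KMV22] extended this to pure trace objectives on tracial von Neumann algebras. For a general symmetric trace polynomial $a$ and an archimedean cyclic quadratic module $\mathcal Q$, their main theorem [KMV22, Corollary 4.8] reads as follows: $a\succeq0$ on the solution set of $\mathcal Q$ if and only if for each $\varepsilon>0$ there are univariate sums of squares $s_1,s_2$ with
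$$a=s_1(a)-s_2(a),\qquad \varepsilon-\operatorname{tr}(s_2(a))\in\mathcal Q. \tag{1.1}$$
One instance of (1.1) bounds only the trace of the negative part of $a$, so it gives no eigenvalue bound. They showed by example that (1.1) cannot always be replaced by $a+\varepsilon\in\mathcal Q$. They also posed the problem of finding a hierarchy for the minimal eigenvalue [KMV22, Sections 5.3 and 7].

Later work treated unconstrained positivity [KPV21, KSV23], state polynomials [KMVW24], and commutative moment polynomials [KMV23]. In the commutative setting, module membership was obtained for non-pure objectives [KMV23, Theorem 4.2]. For trace and state polynomials it was available only for pure ones; see [KMV23, Section 2.2.1].

### Contributions

Let $S$ be a set of symmetric trace polynomials containing $N-x_j^2$ for all $j$. Write $\mathcal D_S$ for its solution set in tracial von Neumann algebras, and $\mathcal Q(S)$ for its cyclic quadratic module. Let $f(X|Y)$ be obtained from $f$ by evaluating the traces at $X$ and the remaining variables at $Y$. The *fiber* over $X$ consists of all tuples $Y$ of bounded self-adjoint operators with $s(X|Y)\succeq0$ for all $s\in S$.

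**Theorem A** (Theorem 3.2). *For a symmetric trace polynomial $a$, one has $a+\varepsilon\in\mathcal Q(S)$ for all $\varepsilon>0$ if and only if $a(X|Y)\succeq0$ for all $X\in\mathcal D_S$ and all $Y$ in the fiber over $X$.*

For pure $a$ this is [KMV22, Theorem 4.4], from which (1.1) is derived. The same proof settles the non-pure case for state polynomials (Remark 3.3).

A tuple in a fiber need not admit a trace. In Section 4 we determine when II₁ factors nevertheless detect the whole fiber. Roughly, $S$ is *tracially connected* if every tuple in a fiber, after adding a direct summand, can be deformed to a tuple with a faithful trace while almost satisfying the constraints. Put $S+\delta=\{s+\delta:s\in S\}$.

**Theorem B** (Theorem 4.4). *A finite $S$ is tracially connected if and only if the following are equivalent for every symmetric trace polynomial $a$:*

1. *for every $\varepsilon>0$ there is $\delta>0$ such that $a+\varepsilon\succeq0$ on $\mathcal D_{S+\delta}$;*
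2. *$a+\varepsilon\in\mathcal Q(S)$ for every $\varepsilon>0$.*

For generic constraints, the first condition is plain positivity on $\mathcal D_S$. Thus (1.1) can be upgraded to module membership.

**Theorem C** (Corollaries 4.8 and 5.1). *Let $P$ be a finite set of symmetric trace polynomials. Suppose that each has at most one variable outside traces, or that each is concave quadratic in the variables outside traces. For all but countably many $\delta\ge0$, the set $S=\{N-x_j^2\}_j\cup(P+\delta)$ satisfies*
$$a\succeq0\text{ on }\mathcal D_S\iff a+\varepsilon\in\mathcal Q(S)\text{ for all }\varepsilon>0$$
*for every symmetric trace polynomial $a$. A hierarchy of semidefinite programs then converges from below to the minimal eigenvalue of $a$ on $\mathcal D_S$.*

The dependence of $P$ on traces is unrestricted. Proposition 4.7 also gives a Slater condition under which $\delta=0$ is admissible. For general constraints, the problem of [KMV22] has a negative answer.

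**Theorem D** (Theorem 5.2). *There is $\delta_0>0$ such that, for finite $S$ with integer coefficients, it is $\Pi^0_2$-hard to distinguish "$a\succeq\frac12$ on $\mathcal D_{S+\delta_0}$" from "$a$ has eigenvalue $-1$ at a point of $\mathcal D_S$". Hence no computable hierarchy, monotone or not, converges to the minimal eigenvalue for all inputs.*

The closest complexity result we know is due to Douglas and Mghirbi [DM26]. They prove $\Sigma_2^0$-completeness of perfect play in nonlocal games with a finite von Neumann host. Their relations hold exactly, whereas Theorem D tolerates a fixed error in operator norm.

## 2. Notation and basic definitions

### 2.1. Trace polynomials

We follow [KMV22]. Let $\mathbb R\langle x\rangle$ be the free $*$-algebra on symmetric letters $x_1,\dots,x_n$. Let $\mathrm T$ be the real polynomial ring in the symbols $\operatorname{tr}(w)$, where words $w$ are taken up to rotation and reversal, and $\operatorname{tr}(1)=1$. Elements of $\mathbb T=\mathrm T\otimes\mathbb R\langle x\rangle$ are *trace polynomials*, and elements of $\mathrm T$ are *pure*. The involution fixes $\mathrm T$, and $\operatorname{tr}:\mathbb T\to\mathrm T$ is $\mathrm T$-linear. Letters occurring outside traces are called *free*.

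For $S\subseteq\operatorname{Sym}\mathbb T$, the cyclic quadratic module $\mathcal Q(S)$ is the smallest set containing $S\cup\{1\}$ that is closed under sums, $\operatorname{tr}$, and $f\mapsto hfh^*$ for $h\in\mathbb T$. We also use its subcones
$$\mathcal C_0(S)=\Big\{\sum_i\operatorname{tr}(g_is_ig_i^*)\Big\},\qquad \mathcal C(S)=\mathcal C_0(S)+\Big\{\sum_ih_is_ih_i^*\Big\},$$
where $g_i,h_i\in\mathbb T$ and $s_i\in S\cup\{1\}$. Both are closed under multiplication by squares from $\mathrm T$.

We call $S$ *bounded* if it contains $N-x_1^2,\dots,N-x_n^2$ for some $N>0$. If $\mathcal Q(S)$ is archimedean, such constraints can be added without changing $\mathcal Q(S)$.

### 2.2. Semialgebraic sets and their fibers

Hilbert spaces carrying our tuples are complex, nonzero and separable, and tuples consist of bounded self-adjoint operators. A *tracial pair* $(\mathcal F,\tau)$ is a von Neumann algebra with separable predual and a faithful normal tracial state. We evaluate $\operatorname{tr}$ as $\operatorname{Re}\tau$. By complexification, this gives the same notion of positivity as the real algebras of [KMV22].

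Let $\mathcal D_S$ consist of all tuples $X$ in tracial pairs with $s(X)\succeq0$ for $s\in S$. Tracial pairs embed in II₁ factors [KMV22, Proposition 2.2], so one may use only II₁ factors here.

For $f\in\mathbb T$, let $f_X\in\mathbb R\langle x\rangle$ be the result of evaluating the trace symbols at $X$. Thus $f(X|Y)=f_X(Y)$, and the fiber is
$$\Phi_S(X)=\{Y: s_X(Y)\succeq0\text{ for all }s\in S\}.$$
Let $\lambda_{\min}$ denote the bottom of the spectrum. For $a\in\operatorname{Sym}\mathbb T$, with $\inf\emptyset=+\infty$, define
$$\lambda(S,a)=\inf_{X\in\mathcal D_S}\lambda_{\min}(a(X)),\qquad \lambda^+(S,a)=\lim_{\delta\downarrow0}\lambda(S+\delta,a),$$
$$\mu(S,a)=\inf_{X\in\mathcal D_S}\ \inf_{Y\in\Phi_S(X)}\lambda_{\min}(a_X(Y)).$$

We use the following solution of the tracial moment problem.

**Proposition 2.1** ([Had01], [KMV22, Proposition 3.2]). *Let $\varphi:\mathrm T\to\mathbb R$ be a unital homomorphism. Suppose $\varphi(\operatorname{tr}(pp^*))\ge0$ for all $p\in\mathbb R\langle x\rangle$, and $\varphi(\operatorname{tr}(x_j^{2k}))\le N^k$ for all $j,k$. Then $\varphi$ is evaluation at a tuple in a tracial pair.*

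All ultraproducts $\prod_\omega$ below are C\*-algebra ultraproducts along a free ultrafilter on $\mathbb N$.

## 3. Fiberwise Positivstellensatz for trace polynomials

In this section $S$ is bounded but may be infinite. Write $\mathcal C=\mathcal C(S)$ and $\mathcal C_0=\mathcal C_0(S)$. The two-argument evaluation is modelled on [KMV23]. The use of extreme functionals follows [BSS12] and [KMV22, Appendix A].

**Lemma 3.1.** *For $t\in\mathrm T$ and $f\in\operatorname{Sym}\mathbb T$ there is $R>0$ with $R-t^2\in\mathcal C_0$ and $R\pm f\in\mathcal C$.*

*Proof.* The identity
$$N^{|w|+1}-wx_j^2w^*=N(N^{|w|}-ww^*)+w(N-x_j^2)w^*$$
shows by induction that $N^{|w|}-ww^*$ is a sum of terms $hsh^*$ with $s\in S$. Hence
$$N^{|w|}-\operatorname{tr}(w)^2=\operatorname{tr}(N^{|w|}-ww^*)+\operatorname{tr}\big((w-\operatorname{tr}w)(w-\operatorname{tr}w)^*\big)\in\mathcal C_0 .$$
The elements bounded with respect to the commutative quadratic module $\mathcal C_0$ form a subring [Mar08, Section 5.2]. This proves the first claim. The elements $t(w+w^*)$ span $\operatorname{Sym}\mathbb T$, and
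$$t^2+ww^*\pm t(w+w^*)=(t\pm w)(t\pm w)^*.$$
This proves the second. ∎

**Theorem 3.2.** *Let $S$ be bounded and $a\in\operatorname{Sym}\mathbb T$. The following are equivalent:*

(i) *$\mu(S,a)\ge0$;*

(ii) *$a+\varepsilon\in\mathcal C(S)$ for all $\varepsilon>0$;*

(iii) *$a+\varepsilon\in\mathcal Q(S)$ for all $\varepsilon>0$.*

*Proof.* (ii)⇒(iii) is clear. For (iii)⇒(i), fix $X\in\mathcal D_S$ and $Y\in\Phi_S(X)$. The symmetric $f$ with $f(X)\succeq0$ and $f_X(Y)\succeq0$ form a cyclic quadratic module containing $S$.

(i)⇒(ii). Suppose $a+\varepsilon\notin\mathcal C$. Let $K$ be the set of linear functionals $L$ on $\operatorname{Sym}\mathbb T$ with $L(1)=1$ and $L(\mathcal C)\ge0$. By Lemma 3.1, $1$ is an algebraic interior point of $\mathcal C$, and $K$ is compact for pointwise convergence. Separation and the Krein–Milman theorem [Bar02, Chapter III] give an extreme point $L$ of $K$ with $L(a)\le-\varepsilon$.

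We claim that
$$L(tf)=L(t)L(f)\qquad(t\in\mathrm T,\ f\in\operatorname{Sym}\mathbb T).\tag{3.1}$$
Rescale $t$ so that $1-t^2\in\mathcal C_0$. Then $1-t^{2k}\in\mathcal C_0$ for all $k$. Fix $c\in\mathcal C$ and put $m_k=L(t^kc)$. Since $L(g(t)^2c)\ge0$ for every real polynomial $g$, Hamburger's theorem shows that $(m_k)$ is the moment sequence of a positive measure on $\mathbb R$. By Cauchy–Schwarz,
$$m_k^2\le L(t^{2k})L(c^2)\le L(c^2).$$
So the measure is supported in $[-1,1]$, and $L((1\pm t)c)\ge0$.

Thus $L$ is the average of the functionals $L_\pm=L((1\pm t)\,\cdot\,)$, both nonnegative on $\mathcal C$. By Lemma 3.1, such a functional is zero if it vanishes at $1$. Extremality gives $L_+=L_+(1)L$, which is (3.1).

By (3.1) and Proposition 2.1, $L|_{\mathrm T}$ is evaluation at a tuple $X$ in a tracial pair $(\mathcal F,\tau)$. For $s\in S$ and a real polynomial $g$,
$$\tau\big(s(X)g(s(X))^2\big)=L\big(\operatorname{tr}(g(s)sg(s))\big)\ge0 .$$
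Polynomial approximation and faithfulness give $s(X)\succeq0$. So $X\in\mathcal D_S$.

Again by (3.1), $L(f)=L(f_X)$ for all symmetric $f$. Hence $L(h^*s_Xh)\ge0$ for $h\in\mathbb R\langle x\rangle$ and $s\in S\cup\{1\}$. Apply the GNS construction to the symmetric extension of $L$ to $\mathbb R\langle x\rangle$, and complexify. The constraints $N-x_j^2$ make the multiplication operators $Y_j$ bounded, and $Y\in\Phi_S(X)$. For the cyclic vector $\xi$ we have $\langle a_X(Y)\xi,\xi\rangle=L(a)<0$. ∎

**Remark 3.3.** Replace $\operatorname{tr}$ by the state symbol $\varsigma$ of [KMVW24]. Lemma 3.1 and (3.1) remain valid. The GNS construction for $w\mapsto L(\varsigma(w))$ replaces Proposition 2.1, and gives a feasible tuple $X$ with a vector state. Then $X\oplus Y$, with that vector state, is feasible too. Hence, for bounded $S$, a symmetric nc state polynomial $a$ is positive semidefinite on the state semialgebraic set if and only if every $a+\varepsilon$ has the form $\sum h_is_ih_i^*+\sum\varsigma(g_is_i'g_i^*)$ with $s_i,s_i'\in S\cup\{1\}$.

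## 4. Helton–McCullough Positivstellensatz on II₁ factors

From now on $S$ is finite and bounded. The direct sum argument of Remark 3.3 fails for traces, because $Y$ must receive a faithful trace. Call a tuple *tracial* if the von Neumann algebra it generates has a faithful normal tracial state.

**Definition 4.1.** The set $S$ is *tracially connected* if the following holds for all $X\in\mathcal D_S$, $Y\in\Phi_S(X)$ and $\delta>0$. There is a norm-continuous path in $\Phi_{S+\delta}(X)$ that starts at a tuple having $Y$ as a direct summand and ends at a tracial tuple.

The set $S$ is *stable* if $\lambda^+(S,a)=\lambda(S,a)$ for all $a\in\operatorname{Sym}\mathbb T$.

### 4.1. From paths to tracial tuples

The first lemma uses the gradual interpolation behind Voiculescu's homotopy invariance of quasidiagonality [Voi91]. See [Shu25] for homotopy invariance of the MF property.

**Lemma 4.2.** *Let $Y(t)$, $0\le t\le1$, be a norm-continuous path of tuples on $H$. Let $\xi\in H$ be a unit vector, $F\subseteq\operatorname{Sym}\mathbb R\langle x\rangle$ a finite set, and $\eta>0$. There is a finite rank perturbation $\widetilde Y$ of $Y(1)$ such that for all $f\in F$,*
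$$\lambda_{\min}(f(\widetilde Y))\ge\min_t\lambda_{\min}(f(Y(t)))-\eta,\qquad\langle f(\widetilde Y)\xi,\xi\rangle\le\langle f(Y(0))\xi,\xi\rangle+\eta .$$

*Proof.* Let $d$ bound the degrees in $F$, and let $R$ bound all $\|Y_j(t)\|$. For $m\in\mathbb N$, to be chosen, put $Y^k=Y(\min\{k/m,1\})$ for $k\ge0$. Let $V_l$ be the span of the vectors obtained from $\xi$ by applying at most $l$ of the finitely many operators $Y^k_j$. Let $P_l$ project onto $V_l\ominus V_{l-1}$, where $V_{-1}=0$.

Each $P_l$ has finite rank, and $P_lY^k_jP_{l'}=0$ for $|l-l'|>1$. The space $H_0=\overline{\bigcup V_l}$ reduces all $Y^k$. Put $\widetilde Y=Y(1)$ on $H_0^\perp$. On $H_0$, where we work from now on, put
$$\widetilde Y_j=\sum_{|l-l'|\le1}P_l\,Y_j^{\min\{l,l'\}}P_{l'} .$$
This operator is self-adjoint, has norm at most $3R$, and differs from $Y_j(1)$ in finitely many blocks.

Fix $f\in F$ and $\ell>d$, and let $B=f(\widetilde Y)$. There are $\ell$ partitions of $\mathbb Z$ into intervals of length $\ell$. Average $\sum_IP_IBP_I$ over these partitions, where $P_I=\sum_{l\in I,\,l\ge0}P_l$. Since $P_lBP_{l'}=0$ for $|l-l'|>d$, the average $B'$ has blocks $(1-|l-l'|/\ell)P_lBP_{l'}$. Hence
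$$\|B-B'\|\le d(d+1)\|B\|/\ell .$$
The norm $\|B\|$ is bounded independently of $m$. Choose $\ell$ so that $\|B-B'\|\le\eta/2$ for all $m$ and all $f\in F$.

Let $I\subseteq\mathbb N_0$ be an interval of length at most $\ell$ with least element $k$, and let $J$ be its $d$-neighborhood. Then $P_If(\widetilde Y)P_I=P_If(P_J\widetilde YP_J)P_I$, and likewise for $Y^k$. Moreover,
$$\|P_J(\widetilde Y_j-Y_j^k)P_J\|\le3\max_{|t-t'|\le(\ell+d)/m}\|Y_j(t)-Y_j(t')\| .$$
For large $m$ we therefore have $\|P_I(B-f(Y^k))P_I\|\le\eta/2$ for all such $I$ and all $f\in F$. This bounds $B'$ from below and gives the first inequality. The case $I=\{0\}$ gives the second. ∎

The next lemma lets the path end at any tracial tuple, whether or not that tuple has matrix approximations. Its first step is an elementary variant of Popa's local quantization [Pop94].

**Lemma 4.3.** *Let $Z$ be a tuple in a tracial pair $(M,\tau)$, acting on $L^2(M)$, and let $\widetilde Y$ be a compact perturbation of $Z$. For every finite $F\subseteq\operatorname{Sym}\mathbb R\langle x\rangle$ and $\eta>0$ there is a tuple $Z'$ in a tracial pair such that for $f\in F$,*
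$$\min\{\lambda_{\min}(f(Z)),\lambda_{\min}(f(\widetilde Y))\}-\eta\le\lambda_{\min}(f(Z'))\le\lambda_{\min}(f(\widetilde Y))+\eta .$$

*Proof.* Choose a separable, unital, weakly dense C\*-subalgebra $A\subseteq M$ containing $Z$. Let $b_1,b_2,\dots$ be dense among its self-adjoint contractions.

For $k\in\mathbb N$, let $\nu=2k^3$ and $M_k=M^{\bar\otimes\nu}\rtimes\mathfrak S_\nu$, with its canonical trace. Embed $M$ as the first tensor factor. Let $e$ be the projection obtained by averaging the permutation unitaries. For $b\in M$, let $\bar b$ be the average of the $\nu$ copies of $b$. Then $ebe=\bar be$.

By Chebyshev's inequality, the spectral projection $r_i$ of $\bar b_i-\tau(b_i)$ for $[-1/k,1/k]$ has trace at least $1-k^2/\nu$. So $r=r_1\wedge\dots\wedge r_k$ has trace at least $1/2$. It commutes with $e$, and $q_k=re$ is a projection of trace $\tau(r)/\nu!>0$ with
$$\|q_kb_iq_k-\tau(b_i)q_k\|\le1/k\qquad(i\le k).$$
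Thus $q=(q_k)\in\prod_\omega M_k$ is a nonzero projection with $qbq=\tau(b)q$ for all $b\in A$.

The rank one operators $|b\rangle\langle b'|$, for $b,b'\in A$, span a dense subalgebra of the compact operators $\mathcal K$ on $L^2(M)$. This subalgebra is a directed union of matrix algebras. So the nonzero $*$-homomorphism $|b\rangle\langle b'|\mapsto bqb'^*$ extends to an embedding $\theta:\mathcal K\to\prod_\omega M_k$. It is an $A$-bimodule map. Hence
$$\Theta(b,b+K)=b+\theta(K)$$
is a unital $*$-homomorphism on the C\*-algebra $\{(b,b+K):b\in A,\ K\in\mathcal K\}\subseteq A\oplus B(L^2(M))$.

Put $Z^\omega=\Theta(Z,\widetilde Y)$. Positivity of $\Theta$ gives the lower bound for $Z^\omega$ with $\eta=0$. If $f(Z^\omega)\succeq m$, then $\theta(P(f(\widetilde Y)-m)P)\succeq0$ for every finite rank projection $P$. As $\theta$ is injective, $f(\widetilde Y)\succeq m$. This gives the upper bound with $\eta=0$. Finally, lift $Z^\omega$ to a bounded sequence of self-adjoint tuples. For $\omega$-almost all $k$, the $k$-th tuple serves as $Z'$. ∎

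### 4.2. The connectedness criterion

**Theorem 4.4.** *For every finite bounded $S$ and every $a\in\operatorname{Sym}\mathbb T$,*
$$\mu(S,a)\le\lambda^+(S,a)\le\lambda(S,a).$$
*The first inequality is an equality for all $a$ if and only if $S$ is tracially connected.*

*Proof.* The second inequality is clear. If $m<\mu(S,a)$, then $a-m\in\mathcal C(S)$ by Theorem 3.2. Evaluating this certificate gives $a\succeq m-C\delta$ on $\mathcal D_{S+\delta}$ for $\delta\le1$, with $C$ independent of $\delta$. This proves the first inequality.

Suppose $S$ is tracially connected. Fix $X\in\mathcal D_S$, $Y\in\Phi_S(X)$ and $\delta>0$. Take a path $Y(t)$ on $H$ as in Definition 4.1, and let $M_0$ be the von Neumann algebra generated by $Y(1)$. Countably infinite amplifications of faithful normal representations of $M_0$ on separable spaces are unitarily equivalent. After amplifying the path, we may therefore assume that $H=L^2(M)$ and $Y(1)\in M^n$, where $M=M_0\bar\otimes L^\infty[0,1]$.

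Choose a unit vector $\xi$ with $\langle a_X(Y(0))\xi,\xi\rangle\le\lambda_{\min}(a_X(Y))+\delta$. Apply Lemmas 4.2 and 4.3 with $\eta=\delta$ and $F=\{a_X\}\cup\{s_X:s\in S\}$. We obtain $Z'$ in a tracial pair with
$$s_X(Z')\succeq-3\delta\quad(s\in S),\qquad\lambda_{\min}(a_X(Z'))\le\lambda_{\min}(a_X(Y))+3\delta .$$
Let $X_\kappa$ be $X\oplus Z'$, with the two traces weighted by $1-\kappa$ and $\kappa>0$. As $\kappa\to0$, we have $f(X_\kappa)\to f(X)\oplus f_X(Z')$ in norm for every $f\in\mathbb T$. Hence
$$\lambda(S+4\delta,a)\le\lambda_{\min}(a_X(Y))+4\delta .$$
Letting $\delta\to0$ and varying $X,Y$ gives $\lambda^+(S,a)\le\mu(S,a)$.

Conversely, assume equality for all $a$, and fix $X,Y,\delta$ as before. Let $t_1,\dots,t_m$ be the trace symbols occurring in $S$, and put $b=\sum_i(t_i-t_i(X))^2$. For small $\gamma>0$, the family
$$\mathcal Z=\{Z\in\mathcal D_{S+\gamma}:b(Z)\le\gamma\}$$
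lies in $\Phi_{S+\delta/2}(X)$. It contains $X$. Choose a countable subfamily giving the same supremum of $\|f(Z)\|$ for each $f\in\mathbb Q\langle x\rangle$, and hence for each $f\in\mathbb R\langle x\rangle$. Let $\widehat Z$ be the direct sum of these tuples, on their $L^2$-spaces, and of their complex conjugates, each repeated infinitely often. Then $\widehat Z$ is tracial and lies in $\Phi_{S+\delta/2}(X)$.

For $f\in\mathbb R\langle x\rangle$ and large $C$, the trace polynomial
$$a=\|f(\widehat Z)\|^2-f^*f+Cb$$
is positive semidefinite on $\mathcal D_{S+\gamma}$. So $\mu(S,a)\ge0$, and $b(X)=0$ gives $\|f(Y)\|\le\|f(\widehat Z)\|$. Since $\widehat Z$ is unitarily equivalent to its conjugate, $\|f(Y)\|\le2\|f(\widehat Z)\|$ for complex $f$. Therefore $\widehat Z\mapsto Y$ extends to a unital representation of $C^*(1,\widehat Z)$.

This separable algebra contains no nonzero compact operator. Voiculescu's theorem [Voi76] states that the identity representation of such an algebra is approximately unitarily equivalent to its direct sum with any unital representation on a separable space. So $Y\oplus\widehat Z$ is a norm limit of unitary conjugates of $\widehat Z$. The segment from $Y\oplus\widehat Z$ to a sufficiently close conjugate stays in $\Phi_{S+\delta}(X)$. ∎

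Theorems 3.2 and 4.4, applied to shifts of $a$ by constants, give Theorem B and the following.

**Corollary 4.5.** *The equivalence*
$$a\succeq0\text{ on }\mathcal D_S\iff a+\varepsilon\in\mathcal Q(S)\text{ for all }\varepsilon>0\tag{4.1}$$
*holds for all $a\in\operatorname{Sym}\mathbb T$ if and only if $S$ is tracially connected and stable. One may replace $\mathcal Q(S)$ by $\mathcal C(S)$.*

### 4.3. Verifying the hypotheses

**Proposition 4.6.** *A finite bounded $S$ is tracially connected in each of the following cases.*

(a) *Each constraint involves at most one free letter, or is a commutation relation $-[x_i,x_j][x_i,x_j]^*$.*

(b) *Each constraint has the form $\ell-\sum_i\ell_i\ell_i^*$, where $\ell,\ell_i\in\mathbb T$ have degree at most one in the free letters.*

(c) *Each constraint is pure, or is a nonnegative constant plus a trace polynomial homogeneous in the free letters.*

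*Proof.* Fix $X\in\mathcal D_S$, $Y\in\Phi_S(X)$ on $H$, and $\delta>0$.

(a) Approximate each $Y_j$ by a Borel function of itself,
$$Y_j'=\sum_{i\in\mathbb Z/m_j}\beta_{j,i}P_{j,i},$$
with distinct values $\beta_{j,i}$ in the spectrum of $Y_j$. Then $Y'\in\Phi_S(X)$. If the approximation is close, the segment from $Y$ to $Y'$ lies in $\Phi_{S+\delta}(X)$. So it suffices to treat $Y'$.

On $H\otimes\mathbb C^{m_1}\otimes\dots\otimes\mathbb C^{m_n}$, let $\Delta_j=\operatorname{diag}(\beta_{j,i})_i$ and the cyclic shift $C_j$ act on the factor $\mathbb C^{m_j}$. Put $U_j=\sum_iP_{j,i}C_j^i$. The tuple $(U_j^*\Delta_jU_j)_j$ has $Y'$ as its summand on $H\otimes e_0\otimes\dots\otimes e_0$.

The unitary $U_j$ lies in the finite-dimensional algebra $B_j=C^*(1,Y_j')\otimes M_{m_j}(\mathbb C)$. Join it to $1$ through unitaries of $B_j$. The resulting path of tuples preserves the spectrum of each entry. It also preserves the commutation relations, since $B_i$ and $B_j$ commute whenever $Y_i$ and $Y_j$ do. It ends at $\Delta$, which generates a finite-dimensional algebra.

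(b) On a fixed Hilbert space the fiber is convex. Join infinite amplifications of $Y$ and $X$ by a segment.

(c) Use the path $(1-t)Y$. ∎

Stability holds generically, and constraints such as $x_j^2=1$ or $x_j^2=x_j$ need not be perturbed.

**Proposition 4.7.** *Let $R\subseteq\bigcup_j\mathbb R[x_j]$ be finite and bounded, let $P\subseteq\operatorname{Sym}\mathbb T$ be finite, and put $S_\delta=R\cup(P+\delta)$.*

1. *$S_\delta$ is stable for all but countably many $\delta$.*
2. *Suppose the elements of $P$ are pure and concave in the trace symbols, and all are strictly positive at some $X^\circ\in\mathcal D_R$. Then $S_0$ is stable.*

*Proof.* The constraints in $R$ confine the spectrum of $x_j$ to a compact set $K_j$. For small $\gamma$, those in $R+\gamma$ confine it to an arbitrarily small neighborhood of $K_j$. Fix $a$ and $\eta>0$. For small $\gamma$, Borel functional calculus therefore turns any $X\in\mathcal D_{S_\delta+\gamma}$ into a nearby $X'\in\mathcal D_{S_{\delta+\eta}}$ with $\|a(X)-a(X')\|\le\eta$. Thus
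$$\lambda^+(S_\delta,a)\ge\lim_{\eta\downarrow0}\lambda(S_{\delta+\eta},a).$$
It suffices to prove right continuity of the monotone functions $\delta\mapsto\lambda(S_\delta,a)$.

(1) The functions corresponding to $a$ with rational coefficients have countably many discontinuities altogether. Every $a$ is a uniform limit of these on $\mathcal D_R$.

(2) Suppose $s(X^\circ)\ge\beta>0$ for $s\in P$. Let $0<\eta<\beta$ and $X\in\mathcal D_{S_\eta}$. Give $X\oplus X^\circ$ the weights $1-\eta/\beta$ and $\eta/\beta$. By concavity it lies in $\mathcal D_{S_0}$. The first summand of $a(X\oplus X^\circ)$ is within $O(\eta)$ of $a(X)$, uniformly in $X$. Hence $\lambda(S_0,a)\le\lambda(S_\eta,a)+O(\eta)$. ∎

**Corollary 4.8.** *Let $R,P$ be as in Proposition 4.7, and suppose no commutation relations are used when $R\cup P$ is placed in one of the classes (a), (b), (c) of Proposition 4.6. For all but countably many $\delta\ge0$, the set $S_\delta$ satisfies (4.1) for every $a$. Under the hypothesis of Proposition 4.7(2), so does $S_0$.*

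*Proof.* Each $S_\delta$ with $\delta\ge0$ lies in the same class. Apply Propositions 4.6 and 4.7 and Corollary 4.5. ∎

## 5. SDP hierarchy for eigenvalue optimization

### 5.1. The hierarchy

Let $W_d$ be the finite set of monomials $\operatorname{tr}(w_1)\cdots\operatorname{tr}(w_k)w_0$ of total degree at most $d$. Define $\mu_d$ as the supremum of all $m$ such that
$$a-m=\sum_{s\in S\cup\{1\}}\ \sum_{u,v\in W_d}\Big((G_s)_{u,v}\,usv^*+(H_s)_{u,v}\operatorname{tr}(usv^*)\Big)\tag{5.1}$$
for some real matrices $G_s,H_s\succeq0$. Comparing coefficients makes this a semidefinite program.

**Corollary 5.1.** *The sequence $(\mu_d)$ is nondecreasing and converges to $\mu(S,a)\le\lambda(S,a)$. Its limit is $\lambda(S,a)$ for all $a$ exactly when $S$ is tracially connected and stable. This includes the sets of Corollary 4.8.*

*Proof.* The right-hand sides of (5.1) form increasing cones with union $\mathcal C(S)$. Apply Theorems 3.2 and 4.4. ∎

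### 5.2. Arbitrary constraints

Let $\mathcal W_e$ be the $e$-th computably enumerable subset of $\mathbb N$. The set $\{e:\mathcal W_e\text{ is infinite}\}$ is $\Pi_2^0$-complete. It is therefore neither computably enumerable nor computable in the limit [Soa87].

**Theorem 5.2.** *There are $\delta_0>0$ and an algorithm that maps $e$ to a finite bounded set $S_e\subseteq\operatorname{Sym}\mathbb Z\langle x\rangle$ with the following property. For $a=1-2x_1$:*

1. *if $\mathcal W_e$ is finite, then $a(X)$ has eigenvalue $-1$ for some $X\in\mathcal D_{S_e}$;*
2. *if $\mathcal W_e$ is infinite, then $a\succeq\frac12$ on $\mathcal D_{S_e+\delta_0}$.*

*The number of variables depends on $e$, and $0\in\mathcal D_{S_e}$.*

We store the counters of a program in representations of a property (T) group. Kazhdan projections read them without accumulating errors. Testing by tensor products with finite-dimensional representations goes back to [Was91], and to [MT07] for approximate representations. A Kazhdan projection is combined with the doubling map of $\mathbb Z^3\rtimes\mathrm{SL}_3(\mathbb Z)$ in [Mor26].

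**Programs.** A program has finitely many states, $r$ counters starting at $0$, and a weight starting at $1$. Each state $q$ carries one instruction:

- $\mathrm{INC}(j,q')$: increase counter $j$ by one and go to $q'$.
- $\mathrm{DEC}(j,q',q'')$: if counter $j$ is zero, go to $q'$; otherwise decrease it by one and go to $q''$.
- $\mathrm{DBL}(q')$ or $\mathrm{HLF}(q')$: double or halve the weight and go to $q'$.

At time $t\ge0$, let $q_t$ be the state, $k_j(t)$ the counters, $w_t$ the weight, and $n_t$ the number of INC steps so far.

**Lemma 5.3.** *For a fixed $r$, one can compute from $e$ a program such that $\sum_tw_t8^{n_t}<\infty$ if $\mathcal W_e$ is finite, and $\sup_tw_t8^{-n_t}=\infty$ otherwise.*

*Proof.* Counter machines with a fixed number of counters simulate Turing machines [Min67]. So we can compute a nonterminating program of INC and DEC instructions that executes a marked instruction once for each element of $\mathcal W_e$.

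Add one counter, the clock. After each original instruction, increase the clock and perform seven HLF steps. After the marked instruction, also run a loop that empties the clock, with fourteen DBL steps for each unit removed. Call an original instruction together with these insertions a round.

In round $m$ we have $n_t\le2m$. If $\mathcal W_e$ is finite, then $w_t=O(2^{-7m})$ and all but finitely many rounds have nine steps. The sum therefore converges. Otherwise $w_t=2^{7m}$ at the end of infinitely many rounds, and there $w_t8^{-n_t}\ge2^m$. ∎

**The group.** Let
$$\Gamma=\left\{\begin{pmatrix}1&y^{\mathsf T}&m\\0&A&v\\0&0&1\end{pmatrix}:A\in\mathrm{SL}_3(\mathbb Z),\ y,v\in\mathbb Z^3,\ m\in\mathbb Z\right\}.$$
It is finitely presented, as a semidirect product of a finitely generated nilpotent group and $\mathrm{SL}_3(\mathbb Z)$. Let $c$ be the central element with $A=I$, $y=v=0$ and $m=1$.

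The subgroups $\{y=0,m=0\}$ and $\{v=0,m=0\}$ are isomorphic to $\mathbb Z^3\rtimes\mathrm{SL}_3(\mathbb Z)$, which has property (T) [BHV08, Example 1.7.4]. Each power of $c$ is a commutator of elements of these subgroups. So each element of $\Gamma$ is a product of at most six of their elements. A unit vector almost fixed by their generators is thus almost fixed uniformly by $\Gamma$, and is close to a fixed vector. Hence $\Gamma$ has property (T).

Let $\alpha$ be the injective endomorphism that doubles $v$ and $m$. Put $G=\Gamma^r$, and let $c_j$ and $\alpha_j$ refer to the $j$-th factor. The subgroup $G_j=\alpha_j(G)\langle c_j\rangle$ has index $8$, and $\alpha_j(G)\cap\langle c_j\rangle=\langle c_j^2\rangle$.

Since $G$ has property (T), the full group C\*-algebra $C^*(G)$ contains a central projection $p$ that acts in every unitary representation as the projection onto the fixed vectors [AW81].

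Put $\zeta_k=\exp(\mathrm i\pi/2^{k+1})$. Then $\operatorname{Re}\zeta_0=0$ and $\operatorname{Re}\zeta_k\ge2^{-1/2}$ for $k\ge1$. We define finite-dimensional unitary representations $\pi_t$ of $G$ with
$$\pi_t(c_j)=\zeta_{k_j(t)},\qquad D_t:=\dim\pi_t=8^{n_t}D_0 .$$
Obtain $\pi_0$ by inducing the character $c_1,\dots,c_r\mapsto\mathrm i$ to the reduction of $G$ modulo $4$. Its realification is a representation $\vartheta$ by integer orthogonal matrices, equivalent to $\pi_0\oplus\overline{\pi_0}$.

If step $t$ changes no counter, put $\pi_{t+1}=\pi_t$. If it decreases counter $j$, put $\pi_{t+1}=\pi_t\circ\alpha_j$. If it increases counter $j$, put
$$\widetilde\pi_t(\alpha_j(g)c_j^m)=\zeta_{k_j(t)+1}^m\,\pi_t(g),\qquad\pi_{t+1}=\operatorname{Ind}_{G_j}^G\widetilde\pi_t .$$
Here $\widetilde\pi_t$ is well defined because $\zeta_{k+1}^2=\zeta_k$. In this last case $\pi_t$ is contained in $\pi_{t+1}\circ\alpha_j$.

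**The constraints.** A *representation in a C\*-algebra $B$* will mean a multiplicative map $\rho:G\to B$ with $\rho(g^{-1})=\rho(g)^*$. The projection $\rho(1)$ need not be the identity. Such a $\rho$ is described by finitely many unknowns, namely $\rho(1)$ and the images of generators, and finitely many equations. Fixing a word for each $g$ makes $\rho(g)$ a monomial in these unknowns and their adjoints.

For representations in matrix algebras over $B$, write $\rho\preccurlyeq\sigma$ if some matrix $V$ over $B$ satisfies $V^*V=\rho(1)$ and $V\rho(g)=\sigma(g)V$ for all $g$. It suffices to impose this for $1$ and the generators. Call $\sigma$ *$j$-null* if $\sigma(c_j)+\sigma(c_j)^*=0$, and *$j$-positive* if $\sigma(c_j)+\sigma(c_j)^*\succeq\sigma(1)$.

Our unknowns are a projection $x_1$, representations $\rho_q,\sigma_q,\sigma_q'$ for each state, and the entries of the matrices $V$. We require $x_1\otimes\vartheta\preccurlyeq\rho_{q_0}$, and the following at each state $q$.

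| Instruction | Relations |
|---|---|
| $\mathrm{DBL}(q')$ | $\rho_q\oplus\rho_q\preccurlyeq\rho_{q'}$ |
| $\mathrm{HLF}(q')$ | $\rho_q\preccurlyeq\rho_{q'}\oplus\rho_{q'}$ |
| $\mathrm{INC}(j,q')$ | $\rho_q\preccurlyeq\sigma_q\circ\alpha_j$; $\ \sigma_q\preccurlyeq\rho_{q'}$; $\ \sigma_q$ is $j$-positive |
| $\mathrm{DEC}(j,q',q'')$ | $\rho_q\preccurlyeq\sigma_q\oplus\sigma_q'$; $\ \sigma_q\preccurlyeq\rho_{q'}$; $\ \sigma'_q\circ\alpha_j\preccurlyeq\rho_{q''}$; $\ \sigma_q$ is $j$-null; $\ \sigma_q'$ is $j$-positive |

All relations have integer coefficients and no constant term. To get symmetric variables, replace each unknown $v\ne x_1$ by $x_2x_vx_3$, with new symmetric letters $x_2,x_3,x_v$. Write each equation $f=0$ as $-ff^*\succeq0$, and add $1-x^2$ for every letter $x$. Applied to the program of Lemma 5.3, this defines $S_e$.

A solution of the original relations by contractions in a tracial pair gives a point of $\mathcal D_{S_e}$ in its $2\times2$ matrices. Indeed, replace $x_1$ by $x_1\oplus0$ and take
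$$x_2=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad x_3=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad x_v=\begin{pmatrix}0&v\\v^*&0\end{pmatrix},$$
so that $x_2x_vx_3=v\oplus0$.

**Approximate solutions.** Fix a self-adjoint $z=\sum z_gg\in\mathbb C[G]$ with $\|z-p\|<1/4$. Since $p$ is central, $1_{[1/2,\infty)}(z)=p$. For $X\in\mathcal D_{S_e+\delta}$ in $(\mathcal F,\tau)$, define
$$E_t=1_{[1/2,\infty)}\Big(\operatorname{Re}\sum_gz_g\,\rho_{q_t}(g)\otimes\pi_t(g)\Big),\qquad F_t=(\tau\otimes\operatorname{Tr})(E_t).$$
Here $\operatorname{Tr}$ is the unnormalized matrix trace, so $0\le F_t\le D_t$.

**Lemma 5.4.** *There is $\delta_0>0$ such that for all $e$, all $X\in\mathcal D_{S_e+\delta_0}$ and all $t$,*
$$F_0\ge\tau(1_{[1/2,\infty)}(X_1)),\qquad F_{t+1}\ge\frac{w_{t+1}}{w_t}F_t .$$

*Proof.* Suppose the second inequality fails for a sequence of indices $e_\nu$, times $t_\nu$, and points of $\mathcal D_{S_{e_\nu}+1/\nu}$ in algebras $\mathcal F_\nu$. Pass to a subsequence on which the instruction type, the counter $j$, and the outcome of any zero test are constant. Put
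$$B=\prod\nolimits_\omega\mathcal F_\nu\otimes M_{D_{t_\nu}}(\mathbb C).$$
The unknowns in the relevant row of the table give an exact solution of that row in $B$. We keep their names. The $\pi_{t_\nu}$ give a unitary representation $\pi$ in $B$ that commutes with this solution.

For commuting representations $\rho,\pi$, let $P(\rho,\pi)$ be the image of $p$ under $g\mapsto\rho(g)\pi(g)$. In a faithful representation of $B$, its range consists of the vectors fixed by all $\rho(g)\pi(g)$.

The spectrum of $z$ avoids $[1/4,3/4]$. So functional calculus shows that $(E_{t_\nu})$ represents $P(\rho_q,\pi)$. In the same way, $(E_{t_\nu+1})$ represents the projection for the next state and the next test representation. Let $\precsim$ denote Murray–von Neumann subequivalence. Since the entries of $V$ commute with $\pi$, each relation $\rho\preccurlyeq\sigma$ gives $P(\rho,\pi)\precsim P(\sigma,\pi)$.

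*DBL and HLF.* We get, respectively,
$$P(\rho_q,\pi)^{\oplus2}\precsim P(\rho_{q'},\pi),\qquad P(\rho_q,\pi)\precsim P(\rho_{q'},\pi)^{\oplus2}.$$

*DEC.* A vector $\xi$ in the range of $P(\sigma,\pi)$ satisfies $\sigma(1)\xi=\xi$ and
$$\operatorname{Re}\langle\sigma(c_j)\xi,\xi\rangle=\operatorname{Re}\langle\pi(c_j)\xi,\xi\rangle .$$
If the counter is zero, then $\operatorname{Re}\pi(c_j)=0$. So $P(\sigma_q',\pi)=0$, and $P(\rho_q,\pi)\precsim P(\rho_{q'},\pi)$. Otherwise $\operatorname{Re}\pi(c_j)\succeq2^{-1/2}$. So $P(\sigma_q,\pi)=0$, and
$$P(\rho_q,\pi)\precsim P(\sigma_q',\pi)\le P(\sigma_q'\circ\alpha_j,\pi\circ\alpha_j)\precsim P(\rho_{q''},\pi\circ\alpha_j).$$

*INC.* The $\widetilde\pi_{t_\nu}$ give a representation $\widetilde\pi$ of $G_j$ in $B$, commuting with the solution, with $\operatorname{Re}\widetilde\pi(c_j)\succeq2^{-1/2}$. Fix left coset representatives $g_1,\dots,g_8$ for $G_j$. The next test representation is $\pi'=\operatorname{Ind}\widetilde\pi$ in $M_8(B)$. The $(l,l')$ entry of $\pi'(g)$ is $\widetilde\pi(g_l^{-1}gg_{l'})$ if the argument lies in $G_j$, and zero otherwise.

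Let $\xi$ be in the range of $P(\sigma_q\circ\alpha_j,\pi)$, and put $U=\sigma_q(c_j)\widetilde\pi(c_j)$. Then $U^2\xi=\xi$. So $\xi'=\xi-U\xi$ satisfies $U\xi'=-\xi'$, and
$$\tfrac12\|\xi'\|^2\le\operatorname{Re}\langle\sigma_q(c_j)\xi',\xi'\rangle=-\operatorname{Re}\langle\widetilde\pi(c_j)\xi',\xi'\rangle\le0 .$$
Thus $\xi'=0$, and $\xi$ is fixed by $\sigma_q(h)\widetilde\pi(h)$ for all $h\in G_j$. If $gg_{l'}=g_lh$ with $h\in G_j$, it follows that
$$\sigma_q(g)\widetilde\pi(h)\sigma_q(g_{l'})\xi=\sigma_q(g_l)\xi .$$
So the column $8^{-1/2}(\sigma_q(g_l))_l$ maps such vectors $\xi$ isometrically into the range of $P(\sigma_q,\pi')$. Therefore
$$P(\rho_q,\pi)\precsim P(\sigma_q\circ\alpha_j,\pi)\precsim P(\sigma_q,\pi')\precsim P(\rho_{q'},\pi').$$

A subequivalence of projections in a C\*-ultraproduct holds in $\omega$-almost every coordinate. To see this, lift the partial isometry between the representing projections and take polar parts. Applying $\tau\otimes\operatorname{Tr}$ now contradicts the choice of the sequence in every case.

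The first inequality follows by the same argument from $x_1\otimes\vartheta\preccurlyeq\rho_{q_0}$. Indeed, $P(x_1\otimes\vartheta,\pi_0)$ is $x_1$ tensored with the projection onto the fixed vectors of $\vartheta\otimes\pi_0$. That projection is nonzero because $\vartheta$ contains $\overline{\pi_0}$. ∎

*Proof of Theorem 5.2.* (1) Let $\mathcal W_e$ be finite. By Lemma 5.3, there is $\kappa>0$ with $\kappa\sum_t2D_tw_t\le1$. In the hyperfinite II₁ factor choose mutually orthogonal embeddings $\iota_t$ of $M_{2D_t}(\mathbb C)$ whose minimal projections have trace $\kappa w_t$. Put
$$\rho^t=\iota_t\circ(\pi_t\oplus\overline{\pi_t}),\qquad\rho_q=\sum_{t:\,q_t=q}\rho^t,$$
and let $x_1$ be the image of a minimal projection under $\iota_0$.

At an INC state put $\sigma_q=\sum_{t:\,q_t=q}\rho^{t+1}$. At a DEC state let $\sigma_q$ and $\sigma_q'$ be the parts of $\rho_q$ with $k_j(t)=0$ and $k_j(t)>0$, respectively. Set unused unknowns to zero.

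The values $\zeta_k$ give the nullity and positivity conditions. In a II₁ factor, two embeddings of a matrix algebra whose minimal projections have equal trace are conjugate by a partial isometry. Together with the definitions of $\pi_{t+1}$ and $w_{t+1}$, this gives each relation $\preccurlyeq$ summand by summand. The implementing partial isometries have orthogonal sources and orthogonal ranges, so their sums converge strongly. We obtain a solution in which $x_1$ is a nonzero projection.

(2) Shrink $\delta_0$ so that $\sqrt{\delta_0}\le3/16$. Let $\mathcal W_e$ be infinite and $X\in\mathcal D_{S_e+\delta_0}$. By Lemma 5.4,
$$w_t\,\tau(1_{[1/2,\infty)}(X_1))\le F_t\le8^{n_t}D_0\qquad\text{for all }t.$$
Lemma 5.3 and faithfulness give $1_{[1/2,\infty)}(X_1)=0$. As $\|X_1^2-X_1\|\le3/16$, we get $X_1\preceq1/4$. ∎

**Corollary 5.5.** *No algorithm produces, for all finite bounded $S$ and all $a$ with integer coefficients and $\mathcal D_S\neq\emptyset$, a rational sequence converging to $\lambda(S,a)$. The same holds for $\lambda^+(S,a)$. The assertion about $\lambda$ remains true when $S$ consists of norm bounds and one pure constraint that is linear in the trace symbols.*

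*Proof.* For $S=S_e$, the eventual sign of the sequence would compute in the limit whether $\mathcal W_e$ is infinite. For the last assertion, add a letter $y_s$ for each $s\in S_e$. Replace $S_e$ by sufficiently large norm bounds and the constraint $-\sum_s\operatorname{tr}((s-y_s^2)^2)$. By faithfulness, this leaves $\lambda$ unchanged. ∎

Likewise, no sound and computably enumerable system of certificates proves $a\succeq0$ on $\mathcal D_S$ whenever $a\succeq\frac12$ on $\mathcal D_{S+\delta_0}$. Thus, for arbitrary constraints, the infinite family (1.1) cannot be replaced by any effectively checkable finite certificate.

## 6. Examples

The two hypotheses of Corollary 4.5 already fail in small examples.

### 6.1. An exceptional parameter

Let $S_\delta=\{1-x_1^2,\ \delta-\operatorname{tr}(x_1^2)\}$. For $\delta>0$, Proposition 4.7(2) applies with $X^\circ=0$, so (4.1) holds for every $a$. For $\delta=0$, the only solution is $X_1=0$, while its fiber contains every self-adjoint contraction. Hence
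$$\lambda(S_0,x_1)=0,\qquad\lambda^+(S_0,x_1)=\mu(S_0,x_1)=-1 .$$
So the exceptional set in Corollary 4.8 can be nonempty.

### 6.2. A disconnected system

Let $S$ say that $x_1$ is a projection, that $x_2,x_3$ are symmetries, and that $s=ux_1u^*-x_1\succeq0$ for $u=x_2x_3$. Include the bounds $1-x_j^2$. The point $(0,1,1)$ is feasible.

On $\ell^2(\mathbb Z)$, the backward shift is a product of two symmetries. Together with the projection onto $\ell^2(\mathbb N_0)$, it shows that $\mu(S,-s)\le-1$. On the other hand, an ultraproduct of finite von Neumann algebras is a finite C\*-algebra, so $s$ vanishes at every solution in it. Hence $\lambda^+(S,-s)=0$, and $S$ is not tracially connected.

## 7. Conclusion and perspectives

An archimedean cyclic quadratic module certifies exactly positivity on fibers. For finitely many constraints, this agrees with positivity on II₁ factors precisely under connectedness and stability. Stability is generic, and connectedness covers pure, single-letter, commutation, concave quadratic and homogeneous constraints as in Proposition 4.6. The eigenvalue problem of [KMV22] thus has a positive solution under these hypotheses and a negative one in general.

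We have not obtained degree bounds for (5.1). It would also be useful to have a constraint qualification that guarantees stability at a given parameter for nonconcave trace constraints.

## References

[AW81] C. A. Akemann and M. E. Walter. Unbounded negative definite functions. *Canad. J. Math.* 33 (1981).

[Bar02] A. Barvinok. *A course in convexity.* AMS, 2002.

[BHV08] B. Bekka, P. de la Harpe and A. Valette. *Kazhdan's property (T).* Cambridge University Press, 2008.

[BSS12] S. Burgdorf, C. Scheiderer and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. *Comment. Math. Helv.* 87 (2012).

[DM26] S. Douglas and N. Mghirbi. A trace costs one quantifier: the exact complexity of perfect play in nonlocal games. arXiv:2611.10481.

[Had01] D. Hadwin. A noncommutative moment problem. *Proc. Amer. Math. Soc.* 129 (2001).

[HM04] J. W. Helton and S. McCullough. A Positivstellensatz for non-commutative polynomials. *Trans. Amer. Math. Soc.* 356 (2004).

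[KMV22] I. Klep, V. Magron and J. Volčič. Optimization over trace polynomials. *Ann. Henri Poincaré* 23 (2022). arXiv:2006.12510.

[KMV23] I. Klep, V. Magron and J. Volčič. Sums of squares certificates for polynomial moment inequalities. arXiv:2306.05761.

[KMVW24] I. Klep, V. Magron, J. Volčič and J. Wang. State polynomials: positivity, optimization and nonlinear Bell inequalities. *Math. Program.* 207 (2024). arXiv:2301.12513.

[KPV21] I. Klep, J. E. Pascoe and J. Volčič. Positive univariate trace polynomials. *J. Algebra* 579 (2021).

[KSV23] I. Klep, C. Scheiderer and J. Volčič. Globally trace-positive noncommutative polynomials and the unbounded tracial moment problem. *Math. Ann.* 387 (2023).

[Las01] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).

[Mar08] M. Marshall. *Positive polynomials and sums of squares.* AMS, 2008.

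[Min67] M. Minsky. *Computation: finite and infinite machines.* Prentice-Hall, 1967.

[Mor26] M. Moradi. A quasidiagonal C\*-algebra with a nonquasidiagonal maximal tensor square. arXiv:2610.00230.

[MT07] V. Manuilov and K. Thomsen. On the lack of inverses to C\*-extensions related to property T groups. *Canad. Math. Bull.* 50 (2007).

[PNA10] S. Pironio, M. Navascués and A. Acín. Convergent relaxations of polynomial optimization problems with noncommuting variables. *SIAM J. Optim.* 20 (2010).

[Pop94] S. Popa. Classification of amenable subfactors of type II. *Acta Math.* 172 (1994).

[Put93] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42 (1993).

[Shu25] T. Shulman. Homotopy lifting, asymptotic homomorphisms, and traces. arXiv:2508.00125.

[Soa87] R. I. Soare. *Recursively enumerable sets and degrees.* Springer, 1987.

[Voi76] D. Voiculescu. A non-commutative Weyl–von Neumann theorem. *Rev. Roumaine Math. Pures Appl.* 21 (1976).

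[Voi91] D. Voiculescu. A note on quasi-diagonal C\*-algebras and homotopy. *Duke Math. J.* 62 (1991).

[Was91] S. Wassermann. C\*-algebras associated with groups with Kazhdan's property T. *Ann. of Math.* 134 (1991).
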